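# Nested Sequential Monte Carlo with Fully Adapted Variance at Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested sequential Monte Carlo (NSMC) imitates the fully adapted particle filter and satisfies a central limit theorem. We determine what it costs to bring the variance in that theorem down to the fully adapted variance. Suppose that the optimal proposal is a spatially mixing Markov random field with bounded potentials on $d$ sites, depending arbitrarily on the past. We construct a properly weighted inner sampler for which the two variances agree within a factor $1+\varepsilon$, for all test functions and all times. For fixed $\varepsilon$ the cost per particle is $O(d+d^2\log\log H/H^2)$, where $H$ measures the degeneracy of the ideal weights. In the usual high-dimensional regime, $H\propto d$, the cost is linear in $d$, even for exponentially small $\varepsilon$. The earlier finite-cost comparison required cost $d^2$ and was confined to independent coordinates and one test function. We prove matching lower bounds for black-box inner samplers, and give a necessary and sufficient condition for the central limit theorem itself.

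## 1 Introduction

Sequential Bayesian inference asks for integrals
$$
\bar\pi_k(f)=\int f(x_{1:k})\,\bar\pi_k(dx_{1:k}),\qquad \bar\pi_k=Z_{\pi_k}^{-1}\pi_k,\qquad k\ge1,
$$
where the normalising constants $Z_{\pi_k}$ are unknown. We consider problems in which

(i) each $x_k$ has a large number $d$ of components, and

(ii) given the past, these components interact locally.

Naesseth, Lindsten and Schön (2015) introduced NSMC for such problems. It replaces the intractable weights and proposals of fully adapted sequential Monte Carlo (SMC) by the output of an inner Monte Carlo procedure. Their main theorem is a central limit theorem (CLT) in the number $N$ of outer particles, and they asked how its variance relates to that of the fully adapted sampler.

We show that a suitable inner procedure makes the ratio of the two variances at most $1+\varepsilon$, uniformly over test functions and time, and we identify the cost of doing so. It is of order $d^2/\varepsilon$ per particle in the worst case. When the ideal weights degenerate exponentially with $d$, it falls to order $d$, the cost of writing down a particle.

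Section 2 describes the setting. Section 3 constructs the inner procedure, and Section 4 states the theorems. Related work is discussed in Section 5, once the results are available for comparison. Section 6 treats three examples and Section 7 concludes. The longer proofs are in the appendix.

## 2 Background and Inference Strategy

### 2.1 Nested Sequential Monte Carlo

Write $\pi_k(dx_{1:k})=\pi_{k-1}(dx_{1:k-1})\,q_k(dx_k\mid x_{1:k-1})$, with $q_1=\pi_1$ and $Z_{\pi_0}=1$. All these measures have finite positive mass. For a measure $q$, let $Z_q$ be its mass and $\bar q=q/Z_q$. Then $\bar q_k$ is the optimal proposal, and the ideal resampling weight is
$$
w_k(x_{1:k-1})=Z_{q_k}(x_{1:k-1})/\rho_k,\qquad \rho_k=Z_{\pi_k}/Z_{\pi_{k-1}}.
$$
It has mean one under $\bar\pi_{k-1}$. Following Naesseth et al. (2015), we describe the inner procedure as a class $\mathsf Q$, whose constructor receives a measure $q$.

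**(A1)** *Proper weighting.* The random state of the constructed object determines a number $\widehat Z\ge0$, returned by $\mathsf{GetZ}$, and a probability measure $\gamma$, from which calls to $\mathsf{Simulate}$ draw independently. The measure $\widehat q=\widehat Z\gamma$ satisfies $\mathbb E\,\widehat q(g)=q(g)$ for all measurable $g\ge0$.

**Algorithm 1** (NSMC; Naesseth et al., 2015). For $k=1,\dots,n$:

1. Independently for $j=1,\dots,N$, construct an object for $q_k(\cdot\mid X^j_{1:k-1})$ and obtain $\widehat Z^j$.
2. Draw $N$ ancestors independently, with probabilities proportional to $\widehat Z^j$.
3. Extend each selected ancestor by a call to its $\mathsf{Simulate}$, giving $X^1_{1:k},\dots,X^N_{1:k}$.

The estimator is $\bar\pi_n^N(f)=N^{-1}\sum_if(X^i_{1:n})$. It is set to zero if all the weights vanish at some iteration. Fully adapted SMC (Pitt and Shephard, 1999) is the case $\widehat q=q$.

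### 2.2 Local Dependencies

Fix $a\in(0,1)$ and $b\ge1$. The state is $x_k\in S^V$, where $S$ is a standard Borel space and $V$ is the vertex set of a graph with $d$ sites. Every ball of radius $L\ge1$ contains at most $bL^b$ sites, as in a lattice of any fixed dimension.

**(A2)** Each $q=q_k(\cdot\mid x_{1:k-1})$ has the following properties.

1. It is of the form
$$
q(dx)=K\prod_e\psi_e(x_e)\prod_{v\in V}\lambda_v(dx_v),
$$
where $e$ ranges over edges and single sites, $K>0$, the $\lambda_v$ are probability measures, and $a\le\psi_e\le1$.
2. It has *strong spatial mixing*: if two configurations on a set $\Lambda\not\ni v$ agree at all sites at distance less than $L$ from $v$, then the corresponding conditional laws of $x_v$ under $\bar q$ differ by at most $be^{-L/b}$ in total variation.

Conditional laws are defined for every configuration by the product formula. The quantities $K,\psi_e,\lambda_v$ may depend on $k$ and $x_{1:k-1}$ in any measurable way. No stability in time is assumed.

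We charge one unit for a draw from $\lambda_v$, an evaluation of $\psi_e$, a uniform variate or an elementary operation, and $d$ units for evaluating $K$. The letters $C$ and $\kappa$ denote positive constants depending only on $a$ and $b$. Any further dependence is shown by a subscript.

### 2.3 Adapting the Effort to the Weight

Estimating $Z_q$ to constant relative accuracy can require order $d^2$ evaluations. Most particles do not need this accuracy. A particle of weight $w$ has about $w$ offspring, so resampling already introduces a variance of about $w$. It turns out to be enough to estimate $w$ without bias and with variance of order $\varepsilon(w^2+w)$. For small $w$ this allows a large relative error. The difficulty is that the inner procedure does not know $w$.

## 3 Proper Weighting with Screening

### 3.1 Two Local Simulation Tools

**Lemma 1.** *Let $q$ satisfy (A2). After preprocessing of cost at most $Cd$, one can generate independent copies of*

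1. *an exact sample from $\bar q$, at expected cost at most $Cd$ each;*
2. *a variable $Y$ with $\mathbb EY=\log Z_q$ and values in a known interval $[y_0,y_0+B]$, where $B=a^{-2b}d$, at expected cost at most $C$ each.*

*Proof.* See Appendix A.2. ∎

### 3.2 The Screened Class

The class $\mathsf Q^\star(q,c,\varepsilon)$ takes a *scale* $c>0$ and a tolerance $\varepsilon\in(0,1]$. Its $\mathsf{Simulate}$ returns a fresh exact sample from $\bar q$. Its constructor runs increasingly accurate tests, each of which may discard the particle. Put
$$
\eta=\frac\varepsilon9,\qquad R=\lceil\log_2B\rceil,\qquad t_r=\log\frac{(r+2)^2}{\eta},\qquad m_r=\Big\lceil\frac{B^2}{4^rt_r}\Big\rceil,\qquad m=\frac{B^2}{\log(1+\eta)}.
$$

**Algorithm 2** (Constructor of $\mathsf Q^\star$).

1. Draw $U$ uniformly on $(0,1)$.
2. For $r=R,R-1,\dots,0$:
   - (a) Let $\bar Y_r$ be the average of $m_r$ fresh copies of $Y$.
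   - (b) Set $P_r=\exp\{2^{-r}(\bar Y_r-\log c)+2t_r\}$.
   - (c) If $U>P_r$, set $\widehat Z=0$ and stop.
3. Draw $J\sim\mathrm{Poisson}(m)$ and fresh copies $Y_1,\dots,Y_J$. Set $W=e^{y_0}\prod_{i=1}^J\{1+(Y_i-y_0)/m\}$.
4. Set $\widehat Z=W/P$, where $P=\min(1,P_0,\dots,P_R)$.

The exponent $2^{-r}$ in Step 2(b) tempers each estimate according to its accuracy. This lets the crude early tests discard light particles without causing a large variance for heavy ones. For $x\ge5$, define the decreasing function
$$
\phi_\varepsilon(x)=x^{-2}\log(\varepsilon^{-1}\log x).
$$

**Lemma 2.** *Under (A2), the class $\mathsf Q^\star$ satisfies (A1) for every $c>0$, and*
$$
\operatorname{Var}\widehat Z\le\frac\varepsilon3\,(Z_q^2+cZ_q).\tag{1}
$$
*With $\Delta=\max\{5,\log(c/Z_q)\}$, the expected cost of the constructor is at most*
$$
C\Big\{d+d^2\phi_\varepsilon(\Delta)+\frac{d^2}{\varepsilon}\min(1,\varepsilon^{-3}e^{-\Delta})\Big\}.\tag{2}
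$$

*Proof.* Regard all variables as generated in advance, so that $\widehat Z=\mathbf 1\{U\le P\}W/P$ with $U,P,W$ independent. The generating function of $J$ gives
$$
\mathbb EW=Z_q,\qquad \mathbb EW^2=Z_q^2\exp\{\mathbb E(Y-y_0)^2/m\}\le(1+\eta)Z_q^2.
$$
Thus $\mathbb E\widehat Z=Z_q$, and (A1) follows since $\gamma=\bar q$.

Let $u=Z_q/c$. Hoeffding's lemma gives
$$
\mathbb E\exp\{\pm2^{-r}(\bar Y_r-\log Z_q)\}\le\exp\{4^{-r}B^2/(8m_r)\}\le e^{t_r},
$$
and hence
$$
\mathbb EP_r\le u^{2^{-r}}e^{3t_r},\qquad \mathbb EP_r^{-1}\le u^{-2^{-r}}e^{-t_r}.\tag{3}
$$
Since $P^{-1}\le1+\sum_rP_r^{-1}$ and $\sum_re^{-t_r}\le\eta$,
$$
\mathbb E\widehat Z^2=\mathbb EW^2\;\mathbb EP^{-1}\le(1+\eta)\{1+\eta\max(1,u^{-1})\}Z_q^2.
$$
Therefore $\operatorname{Var}\widehat Z\le3\eta\max(1,u^{-1})Z_q^2$, which implies (1). The cost bound is proved in Appendix A.3. ∎

## 4 The Asymptotic Variance of Nested SMC

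### 4.1 A Sharp Central Limit Theorem

Fix $n$ and a real function $f\in L^1(\bar\pi_n)$. Define $h_n=f-\bar\pi_n(f)$ and
$$
h_{k-1}(x)=\rho_k^{-1}\int h_k(x,x_k)\,q_k(dx_k\mid x),\qquad x=x_{1:k-1}.
$$
Then $\bar\pi_k(h_k)=0$ for every $k$, and $h_0=0$. Define, with values in $[0,\infty]$,
$$
\Sigma_n^{\rm FA}(f)=\sum_{k=1}^n\bar\pi_k(h_k^2),
$$
$$
\Sigma_n^{\mathsf Q}(f)=\Sigma_n^{\rm FA}(f)+\sum_{k=1}^n\rho_k^{-2}\int\operatorname{Var}\big[\widehat q_k(h_k(x,\cdot))\mid x\big]\,\bar\pi_{k-1}(dx).\tag{4}
$$
Here $\widehat q_k$ belongs to an object constructed for $q_k(\cdot\mid x)$.

**Theorem 1.** *Assume only (A1). If $\Sigma_n^{\mathsf Q}(f)<\infty$, then*
$$
N^{1/2}\{\bar\pi_n^N(f)-\bar\pi_n(f)\}\xrightarrow{\ D\ }\mathcal N\big(0,\Sigma_n^{\mathsf Q}(f)\big).
$$
*If $\Sigma_n^{\mathsf Q}(f)=\infty$, then $N^{1/2}|\bar\pi_n^N(f)-\bar\pi_n(f)|\to\infty$ in probability.*

*Proof.* See Appendix A.1. ∎

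In particular, $\Sigma_n^{\rm FA}(f)$ is the variance of the fully adapted sampler. Vector-valued $f$ are covered by the Cramér–Wold device.

### 4.2 Attaining the Fully Adapted Variance

*Screened NSMC* is Algorithm 1 with the class $\mathsf Q^\star(\cdot,c_k,\varepsilon)$ at iterations $k\ge2$. At $k=1$ no weights are needed, and we draw $N$ exact samples from $\bar\pi_1$. Write $\Sigma_n^\star$ for the resulting variance. We measure the degeneracy of the ideal weights by
$$
H_k=-\log\bar\pi_{k-1}(\sqrt{w_k})\ge0,
$$
the Bhattacharyya distance between the laws of $x_{1:k-1}$ under $\bar\pi_{k-1}$ and $\bar\pi_k$.

**Theorem 2.** *Assume (A2). Let $\varepsilon\in(0,1]$ and $\rho_k/2\le c_k\le2\rho_k$. Then, for every $n$ and every $f\in L^1(\bar\pi_n)$,*
$$
\Sigma_n^{\rm FA}(f)\le\Sigma_n^\star(f)\le(1+\varepsilon)\,\Sigma_n^{\rm FA}(f).\tag{5}
$$
*Thus screened NSMC satisfies the CLT for exactly the same functions as fully adapted SMC. The expected cost per particle is at most $Cd$ at iteration $1$. At iteration $k\ge2$, its limit superior as $N\to\infty$ is at most*
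$$
C\Big\{d+d^2\phi_\varepsilon(H)+\frac{d^2}{\varepsilon}\min(1,\varepsilon^{-3}e^{-H/2})\Big\},\qquad H=\max(5,H_k).\tag{6}
$$

*Proof.* See Appendix A.3. ∎

Three cases of (6) are worth recording.

- For every model, the cost is at most $Cd^2/\varepsilon$.
- For fixed $\varepsilon$, it is at most $C_\varepsilon(d+d^2\log\log H/H^2)$. This is linear in $d$ once $H_k\ge\sqrt{d\log\log d}$.
- If $H_k\ge\nu d$ for all $k\ge2$, one may take $\varepsilon=e^{-\nu d/10}$, and the cost is still at most $C_\nu d$.

**Remark 1.** The scales need not be known. Run alongside the filter an independent pilot with $\lceil\sqrt N\rceil$ particles and no screening, that is, with $\widehat Z=W$. Its cost is $o(N)$. By (7) in the appendix, its average weight at iteration $k$ converges in probability to $\rho_k$. Let $c_k$ be this average rounded, on the logarithmic scale, to the nearest power of two. With probability tending to one, $(c_2,\dots,c_n)$ is one of finitely many vectors allowed in Theorem 2, which then applies conditionally on the pilot. The exceptional event does not affect (6), because (2) never exceeds $Cd^2/\varepsilon$.

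### 4.3 Optimality

We now allow any class that receives a scale $c$ and accesses the potentials only by pointwise evaluation.

**Definition 1.** Such a class is *$\varepsilon$-efficient* if it satisfies (A1) and $\Sigma_n^{\mathsf Q}(f)\le(1+\varepsilon)\Sigma_n^{\rm FA}(f)$ for all models satisfying (A2), all scales $c_k\in[\rho_k/2,2\rho_k]$, and all $n$ and $f$.

Let $\tau(\Delta)$ be the supremum of the expected number of potential evaluations made by the constructor. The supremum is over all site spaces, all $q$ on $d$ sites satisfying (A2), and all $c$ with $|\log(c/Z_q)-\Delta|\le\log2$.

**Theorem 3.** *Let $\varepsilon\in(0,1]$ and $d\ge1/\kappa$. Every $\varepsilon$-efficient class satisfies*

1. *$\tau(0)\ge\kappa d^2/\varepsilon$;*
2. *$\tau(\Delta)\ge\kappa d^2/\Delta^2$ for $5\le\Delta\le\kappa d$;*
3. *$\sup_{5\le\Delta\le D}\Delta^2\tau(\Delta)\ge\kappa d^2\log\log D$ for $5\le D\le\kappa d$.*

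*Proof.* See Appendix A.4. ∎

By Part 1, the worst-case cost of $\mathsf Q^\star$ is optimal in both $d$ and $\varepsilon$. For fixed $\varepsilon$, the bound (2) is of order $d+d^2\log\log\Delta/\Delta^2$. The first term is needed to write down a new particle. Part 2 matches the second term up to the iterated logarithm, and Part 3 shows that this factor cannot be replaced by one of smaller order.

## 5 Practicalities and Related Work

The closest work is Naesseth et al. (2019), which we cite by the numbering of its arXiv version. Their Theorem 1 contains a variance formula equivalent to (4). Their Proposition 2 shows that the variance tends to the fully adapted one as the number $M$ of inner particles grows. It assumes mixing and uniform integrability, and gives no rate. Their Proposition 3 treats $d$ independent copies of a state space model, with the sum of the coordinates as test function. There $M\propto d$, and hence cost $d^2$ per particle, controls the loss.

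Theorem 2 covers interacting components and all test functions. For product models satisfying (A2) with nonconstant weights, it also lowers the cost to order $d$. The outer algorithm is unchanged, but the inner class is different. Section 6.1 shows that some such change is necessary.

The CLT of Naesseth et al. (2015) assumes moments of order greater than two. Douc and Moulines (2008) and, for random weights, Rohrbach and Jack (2022) use second moments, including those of the weights themselves. Theorem 1 drops the latter requirement and adds the converse. Its proof uses the standard martingale decomposition (Del Moral, 2004).

That random weights can only increase the variance is well known (Fearnhead et al., 2008). The Bernoulli race filter of Schmon et al. (2019) avoids this increase by rejection sampling. Its cost depends on the ratio of a known upper bound to the mean weight. With the bound $Z_q\le K$ supplied by (A2), this ratio can be exponential in $d$.

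Several ingredients are borrowed.

- Lemma 1 adapts the recursive sampler of Anand and Jerrum (2022) to general site spaces. Bernoulli factories serve similar purposes in Lee et al. (2014) and Anand et al. (2023).
- Step 3 of Algorithm 2 is the Poisson estimator; see Fearnhead et al. (2008).
- Random early stopping with reweighting is Russian roulette, as in rejection control (Liu et al., 1998) and lazy importance sampling (Prangle, 2016).
- The iterated logarithm, and the argument over disjoint ranges of stopping times in Theorem 3, go back to sequential testing (Farrell, 1964).

The contribution here is the tempered screening rule, the comparison (5) at the cost (6), and the lower bounds for NSMC.

The results have limits. They are asymptotic in $N$, and $\Sigma_n^{\rm FA}$ may itself be exponential in $d$. The constants in Lemma 1 are large, and (A2) excludes unbounded interactions such as Gaussian ones. Theorem 3 concerns inner classes for Algorithm 1, and its proof uses large site spaces. For a fixed finite site space, normalising constants can sometimes be estimated in subquadratic time (Chen et al., 2026).

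## 6 Examples

### 6.1 Independent Components

Consider $d$ independent copies of a single-site model satisfying (A2). Then $H_k$ is $d$ times its single-site value, which is positive unless the weight is almost surely constant. The linear-cost case of Theorem 2 therefore applies.

The original inner sampler cannot achieve (5) at polynomial cost, even here. Let $S=\{-1,1\}$, let $\pi_1$ be uniform, and let $q_2(\cdot\mid x_1)$ be the uniform law multiplied by $\prod_v\psi(x_{1,v})$, where $\psi(1)=1$ and $\psi(-1)=1/2$. Take $f=x_{2,d}$. Then $h_1=0$ and $\Sigma_2^{\rm FA}(f)=1$.

Use an inner SMC sampler with $M$ particles over the sites $1,\dots,d$, followed by backward simulation. Its bootstrap and fully adapted versions coincide. It returns $\widehat Z=Z_q$, and the last marginal of $\gamma$ is the empirical law of $M$ fair signs. By (4),
$$
\Sigma_2^{\mathsf Q}(f)=1+\frac{\bar\pi_1(w_2^2)}{M}=1+\frac{(10/9)^d}{M}.
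$$
So (5) requires $M\ge(10/9)^d/\varepsilon$.

### 6.2 Chain-Structured Proposals

If the graph is a chain, the mixing condition holds for every $a$, however strong the interactions. Only the nearest fixed site on each side of $v$ matters, and we may change these one at a time. Starting from the changed site, the free sites form a Markov chain. Each of its kernels is proportional to $\psi(x,y)\mu(dy)$, for a probability measure $\mu$ that does not depend on the changed value, and so dominates $a\mu$. The total variation distance in (A2) is therefore at most $2(1-a)^L$.

### 6.3 The Drought Model

The drought model in Naesseth et al. (2015) has binary states on a square grid, with
$$
q_k\propto\exp\Big\{\sum_v\theta_{k,v}x_{k,v}+3\sum_v\mathbf 1(x_{k,v}=x_{k-1,v})+\frac12\sum_{u\sim v}\mathbf 1(x_{k,u}=x_{k,v})\Big\}.
$$
Here $\theta_{k,v}$ is the log-likelihood ratio of an observation. Absorb the single-site terms into $K$ and the $\lambda_v$, so that $a=e^{-1/2}$. Changing one neighbour changes a conditional probability by at most $\tanh(1/4)$. Since $4\tanh(1/4)<1$, Dobrushin's condition holds and gives strong spatial mixing. Thus (A2) holds uniformly over the data.

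Let $I$ be a set of pairwise nonadjacent sites with $|\theta_{k,v}|\ge3$ and $|\theta_{k-1,v}|\le\Theta$. We claim that $H_k\ge\kappa_\Theta|I|$.

For $v\in I$, let $p$ be the probability that $x_{k,v}=1$ under $\bar q_k$ with the link to $x_{k-1,v}$ removed. Its log-odds lie within $2$ of $\theta_{k,v}$. Switching $x_{k-1,v}$ from $0$ to $1$ multiplies $w_k$ by
$$
\frac{pe^3+1-p}{p+(1-p)e^3}.
$$
This is at least $2$ if $\theta_{k,v}>0$, and at most $1/2$ otherwise.

Now condition on all of $x_{1:k-1}$ except the bits $x_{k-1,v}$, $v\in I$. Under $\bar\pi_{k-1}$ these bits are independent, with log-odds at most $\Theta+5$ in modulus. Under $w_k\bar\pi_{k-1}$, the odds of each bit given the others are changed by a factor of at least two, in a fixed direction. The same then holds given only the preceding bits. Each bit therefore contributes a factor of at most $e^{-\kappa_\Theta}$ to the Hellinger affinity $e^{-H_k}$, which proves the claim.

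The grid is bipartite, so the cost is linear in $d$ whenever a fixed fraction of the sites satisfies the two inequalities on $\theta$.

## 7 Conclusions

For spatially mixing proposals, NSMC can match the asymptotic variance of the fully adapted sampler to any prescribed factor, simultaneously for all test functions and times. The effort that a particle requires is determined by the logarithm of its weight. It is quadratic in the dimension for a weight of order one, and linear for the very light particles that make up most of the population in high dimensions. A comparison at finite $N$ and an extension to unbounded interactions are left open.

## A Appendix

### A.1 Central Limit Theorem: Proof of Theorem 1

**The extended particle system.** For $0\le k<n$, let $\xi_k$ consist of $x_{1:k}$ and the state of an object constructed for $q_{k+1}(\cdot\mid x_{1:k})$. Let $\xi_n=x_{1:n}$. Write $\mu_k$ for the law of $\xi_k$ when $x_{1:k}\sim\bar\pi_k$, and set
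$$
(\mathcal T_kg)(\xi_{k-1})=\rho_k^{-1}\int\mathbb E[g(\xi_k)\mid x_{1:k}]\,\widehat q_k(dx_k).
$$
By (A1), $\mu_{k-1}(\mathcal T_kg)=\mu_k(g)$.

Let $S_k$ be the empirical measure of the $N$ extended particles at stage $k$, and let $\mathcal F_k$ be their history. Given $\mathcal F_{k-1}$, the particles are independent with law
$$
\mu_k^N(g)=S_{k-1}(\mathcal T_kg)/S_{k-1}(\mathcal T_k1),\qquad \mu_0^N=\mu_0.
$$
If the denominator vanishes, continue with $\mu_k^N=\mu_k$. By (7) below, this changes the estimator only on an event of vanishing probability. By induction, the particles almost surely avoid any given $\mu_k$-null set.

For every $g\in L^1(\mu_k)$,
$$
\mu_k^N(g)\to\mu_k(g)\quad\text{and}\quad S_k(g)\to\mu_k(g)\quad\text{in probability}.\tag{7}
$$
The first assertion is trivial for $k=0$, and otherwise follows from the second at stage $k-1$. To deduce the second, split $g$ at the level $|g|=\beta$. This gives
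$$
\mathbb E\big[|S_k(g)-\mu_k^N(g)|\ \big|\ \mathcal F_{k-1}\big]\le\beta N^{-1/2}+2\mu_k^N(|g|\mathbf 1\{|g|>\beta\}).
$$
Let $N\to\infty$ and then $\beta\to\infty$.

Put $g_n=h_n$ and $g_{k-1}=\mathcal T_kg_k$. Then $\mathbb E[g_k\mid x_{1:k}]=h_k$ and $g_{k-1}=\rho_k^{-1}\widehat q_k(h_k)$. Consequently,
$$
\mu_k(g_k)=0,\qquad \sum_{k=0}^n\mu_k(g_k^2)=\Sigma_n^{\mathsf Q}(f).
$$
Let $A_k=\prod_{j=1}^kS_{j-1}(\mathcal T_j1)$ and $D_k=\sqrt N(S_k-\mu_k^N)(g_k)$. By (7), $A_k\to1$ in probability. Since $A_k\mu_k^N(g_k)=A_{k-1}S_{k-1}(g_{k-1})$, we have, for $0\le k\le n$,
$$
\sqrt NA_nS_n(g_n)=\sqrt NA_kS_k(g_k)+\sum_{j>k}A_jD_j.\tag{8}
$$
For $k=0$, the first term on the right is $D_0$.

**Sufficiency.** Suppose that $g_k\in L^2(\mu_k)$. Applying (7) to $g_k$, $g_k^2$ and $g_k^2\mathbf 1\{|g_k|>\beta\}$ gives convergence of the conditional variance of $D_k$ and the conditional Lindeberg condition. Hence
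$$
\mathbb E[e^{itD_k}\mid\mathcal F_{k-1}]\to e^{-t^2\mu_k(g_k^2)/2}\quad\text{in probability}.
$$
If this holds for all $k$, successive conditioning shows that $D_0,\dots,D_n$ converge jointly to independent centred Gaussian variables. The CLT follows from (8).

**Necessity.** Let $k$ be the largest index with $\mu_k(g_k^2)=\infty$. The sum in (8) is tight by the preceding paragraph. It suffices to show that $G_N=\sqrt NS_k(g_k)$ satisfies $|G_N|\to\infty$ in probability.

Let $\zeta,\zeta'$ be conditionally independent values of $g_k$ under $\mu_k^N$, and put
$$
v_{N,\beta}=\mathbb E\big[(\zeta-\zeta')^2\mathbf 1\{|\zeta|,|\zeta'|\le\beta\}\mid\mathcal F_{k-1}\big].
$$
By (7), this converges in probability to a constant $v_\beta$. Since $g_k\in L^1\setminus L^2$, we have $v_\beta\to\infty$ as $\beta\to\infty$. Using $\cos x\le1-x^2/4$ for $|x|\le1$, we obtain, for large $N$,
$$
\big|\mathbb E[e^{itG_N}\mid\mathcal F_{k-1}]\big|^2
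=\Big(\mathbb E\Big[\cos\frac{t(\zeta-\zeta')}{\sqrt N}\,\Big|\,\mathcal F_{k-1}\Big]\Big)^N
\le e^{-t^2v_{N,\beta}/4}.
$$
Thus $\mathbb Ee^{itG_N}\to0$ for each $t\ne0$. Integrating in $t$ against the standard normal law gives $\mathbb Ee^{-G_N^2/2}\to0$, as required. ∎

### A.2 Local Simulation: Proof of Lemma 1

We use the following result of Huber (2016, Theorem 1). Given $A>1$, $\delta\in(0,1)$ and a coin of unknown bias $p$ with $Ap\le1-\delta$, one can simulate a coin of bias $Ap$ using at most $9.5A/\delta$ flips on average. His algorithm uses a bounded number of operations per flip.

Fix a point $o\in S$. Let $\Psi_v\in[a^b,1]$ be the product of the potentials involving $v$, and let $\partial v$ be the set of neighbours of $v$.

**Sampling one site.** Given any configuration $\sigma$ on a set $\Lambda\not\ni v$, we sample $x_v$ from its conditional law at expected cost $C$. Its density with respect to $\lambda_v$ is
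$$
p(y\mid\sigma)=\mathbb E\Big[\frac{\Psi_v(y,X_{\partial v})}{\int\Psi_v(y',X_{\partial v})\lambda_v(dy')}\,\Big|\,\sigma\Big],
$$
and the integrand lies in $[a^b,a^{-b}]$.

Let $\Gamma$ be the set of free sites at distance exactly $L\ge2$ from $v$. Let $z$ be a configuration on $\Gamma$, and let $z^\circ\equiv o$. Couple the free neighbours of $v$ one at a time under the conditions $(\sigma,z)$ and $(\sigma,z^\circ)$. By (A2), their joint laws differ by at most $b^2e^{-(L-1)/b}$ in total variation. Therefore
$$
p(y\mid\sigma,z)\ge(1-\delta)\,p(y\mid\sigma,z^\circ),\qquad \delta=a^{-2b}b^2e^{-(L-1)/b}.\tag{9}
$$
Choose $L$, depending only on $a$ and $b$, so that $\delta bL^b\le1/4$. The sampler is as follows.

- With probability $1-2\delta$, return a draw from $p(\cdot\mid\sigma,z^\circ)$.
- Otherwise, sample $z$ given $\sigma$ by recursive calls, one site at a time, each conditioned also on the sites of $\Gamma$ already drawn. Return a draw from the residual density
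$$
\{p(\cdot\mid\sigma,z)-(1-2\delta)p(\cdot\mid\sigma,z^\circ)\}/(2\delta),
$$
and discard $z$.

A call makes at most $2\delta|\Gamma|\le1/2$ direct recursive calls on average. The expected number of calls at depth $j$ is thus at most $2^{-j}$. If those calls were replaced by exact draws, the output would be exact, by induction and averaging over $z$. Letting $j\to\infty$ shows that the sampler itself is exact.

It remains to implement the two draws at constant cost. Let $I$ be the set of free sites at distance less than $L$ from $v$. Let $\Phi_z(x_I)$ be the product of the potentials meeting $I$. It lies in $[\beta,1]$, where $\beta=a^{b^2L^b}$. Given $(\sigma,z)$, the law of $x_I$ is proportional to $\Phi_z\prod_{u\in I}\lambda_u$. Rejection sampling therefore draws from $p(\cdot\mid\sigma,z)$ at expected cost $C$.

For the residual density, repeatedly draw $y\sim p(\cdot\mid\sigma,z)$ and reject it with probability
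$$
s(y)=(1-2\delta)\frac{p(y\mid\sigma,z^\circ)}{p(y\mid\sigma,z)}\le1-\delta,
$$
where the inequality follows from (9). Each trial succeeds with probability $2\delta$, and the accepted value has the residual density.

To produce a coin of bias $s(y)$, write $p(y\mid\sigma,z)=F_z(y)/F_z$. Here $F_z$ is the mean of $\Phi_z$ under the product of the $\lambda_u$, and $F_z(y)$ is that mean with $x_v=y$. Then $s(y)=p_1/p_2$, where
$$
p_1=(1-2\delta)F_{z^\circ}(y)F_z,\qquad p_2=F_{z^\circ}F_z(y).
$$
Products of independent evaluations give unbiased estimates $\widehat p_1\in[0,1]$ and $\widehat p_2\in[\beta^2,1]$ at cost $C$. The first yields a coin of bias $p_1$. Next, draw independent pairs $(\widehat p_2,U)$, with $U$ uniform, until $U\le\widehat p_2$. For the final pair, the event $U\le\beta^2$ has probability $\beta^2/p_2$. The product of the two coins has bias $\beta^2s(y)$. Huber's algorithm with $A=\beta^{-2}$ converts it into the required coin.

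**Part 1.** Sample the $d$ sites in turn, each conditionally on the preceding ones.

**Part 2.** Number the sites $1,\dots,d$. Let $Z_v$ be the integral of $K\prod_e\psi_e$ with sites $1,\dots,v$ fixed to $o$ and the others integrated against their measures $\lambda_u$. Then $Z_0=Z_q$, and $Z_d$ is computable at cost $Cd$.

Put $\alpha=a^{2b}$. With $X$ drawn from $\bar q$ given $X_1=\dots=X_{v-1}=o$, the variable
$$
\zeta_v=a^b\,\Psi_v(o,X_{\partial v})/\Psi_v(X_v,X_{\partial v})\in[\alpha,1]
$$
has mean $a^bZ_v/Z_{v-1}$. It requires at most $b$ single-site draws. The conditioning is specified by the index $v$ alone, so its expected cost is at most $C$. Setting $y_0=\log Z_d+bd\log a$, we have
$$
\log Z_q=y_0-\sum_v\log\mathbb E\zeta_v=y_0+\sum_v\sum_{j\ge1}\frac{(1-\mathbb E\zeta_v)^j}{j}.
$$
Draw $v$ uniformly, draw $G$ with $\mathbb P(G=j)=\alpha(1-\alpha)^{j-1}$ for $j\ge1$, and draw independent copies $\zeta_v^1,\dots,\zeta_v^G$. Set
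$$
Y=y_0+\frac{d\prod_{i=1}^G(1-\zeta_v^i)}{G\alpha(1-\alpha)^{G-1}}.
$$
Then $\mathbb EY=\log Z_q$ and $y_0\le Y\le y_0+d/\alpha$. The expected cost is at most $C$, since $\mathbb EG=1/\alpha$. ∎

### A.3 Variance and Cost: Proofs of (2) and Theorem 2

**Proof of (2).** Running every stage costs at most $Cd^2/\varepsilon$ on average, which proves (2) when $\Delta=5$. Suppose then that $u=e^{-\Delta}$ with $\Delta>5$.

By (3), Step 3 is reached with probability at most $\min\{1,(36/\varepsilon)^3e^{-\Delta}\}$. This gives the last term of (2). Preprocessing, level $R$ and the rounding in the $m_r$ cost at most $Cd$. Each level $r<R$ is reached with probability at most $\min(1,\mathbb EP_{r+1})$. It remains to bound
$$
\sum_{r<R}\frac{B^2}{4^rt_r}\min(1,\mathbb EP_{r+1}).
$$

Call $r<R$ *fine* if $2^{-r-1}\Delta\ge6t_{r+1}$, and *coarse* otherwise. For fine $r$, (3) gives $\mathbb EP_{r+1}\le\exp(-2^{-r}\Delta/4)$. The fine levels therefore contribute at most
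$$
\frac{B^2}{\Delta^2}\sum_r(2^{-r}\Delta)^2e^{-2^{-r}\Delta/4}\le C\frac{B^2}{\Delta^2}.
$$

If there are coarse levels, let $r_0$ be the smallest. Then $2^{-r_0}<12t_{r_0+1}/\Delta$ and $t_{r_0+1}\le2t_{r_0}$. Since $t_r$ is increasing, the coarse levels contribute at most
$$
\frac43\,\frac{B^2}{4^{r_0}t_{r_0}}\le C\frac{B^2t_{r_0}}{\Delta^2}.
$$
Every level with $\log_2\Delta\le r<R$ is coarse, so $r_0\le\lceil\log_2\Delta\rceil$. Hence $t_{r_0}\le C\log(\varepsilon^{-1}\log\Delta)$, and (2) follows. ∎

**Proof of Theorem 2.** The first inequality in (5) is immediate from (4). For $\mathsf Q^\star$ we have $\widehat q_k=\widehat Z\bar q_k$. Moreover, $h_{k-1}=w_k\bar q_k(h_k)$. By (1), the bound $c_k\le2\rho_k$ and Jensen's inequality,
$$
\rho_k^{-2}\operatorname{Var}[\widehat q_k(h_k)\mid x]
\le\frac\varepsilon3(w_k^2+2w_k)\,\bar q_k(h_k)^2
\le\frac\varepsilon3\big\{h_{k-1}^2+2w_k\bar q_k(h_k^2)\big\}.
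$$
The integral of the right side under $\bar\pi_{k-1}$ is $\frac\varepsilon3\{\bar\pi_{k-1}(h_{k-1}^2)+2\bar\pi_k(h_k^2)\}$. Summing over $k$ proves (5).

Resampling and the calls to $\mathsf{Simulate}$ cost at most $Cd$ per particle. The expression (2) is a function of the ancestor, bounded by $Cd^2/\varepsilon$. By (7) and bounded convergence, it suffices to bound its mean under $\bar\pi_{k-1}$.

If $H_k\le5$, the bound $Cd^2/\varepsilon$ already gives (6). Otherwise $H=H_k$, and Markov's inequality for $\sqrt{w_k}$ gives
$$
\bar\pi_{k-1}(w_k>e^{-H})\le e^{-H/2}.
$$
This set contributes at most $Cd^2\varepsilon^{-1}e^{-H/2}$. On its complement, $c_k\ge\rho_k/2$ implies $\Delta\ge\max(5,H-1)$. Hence $\phi_\varepsilon(\Delta)\le C\phi_\varepsilon(H)$ and $e^{-\Delta}\le e^{1-H}$ there. This proves (6). ∎

### A.4 Lower Bounds: Proof of Theorem 3

**Efficiency forces accuracy at the scale $c$.** Let $S$ be finite with at least two points, and let $c/Z_q\in[1/2,2]$. Consider the model with $\pi_1$ uniform and $q_2(\cdot\mid x_1)=q$ for all $x_1$, and use the scale $c_2=c$. Take $f=f(x_1)$ with mean zero and variance one. Then $h_1=h_2=f$ and $\Sigma_2^{\rm FA}(f)=2$. By (4), efficiency implies $\operatorname{Var}(\widehat Z/Z_q)\le2\varepsilon$.

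From now on, let $\widehat Z$ be the average over $10^4$ independent constructions, and let $T$ be their total number of evaluations. This estimate is nonnegative and unbiased for every input. By Chebyshev's inequality,
$$
\mathbb P\big(|\widehat Z/Z_q-1|\ge\sqrt\varepsilon/5\big)\le0.005\quad\text{whenever }c/Z_q\in[1/2,2].\tag{10}
$$

**Random instances.** Use only single-site potentials, with $K=1$, uniform $\lambda_v$ and $c=((1+a)/2)^d$. Under $\mathbb P_\Delta$, let the entries $\psi_v(y)$ be independent, equal to $1$ with probability $\theta_\Delta$ and to $a$ otherwise, where
$$
a+(1-a)\theta_\Delta=\tfrac12(1+a)e^{-\Delta/d}.
$$
This is possible for $0\le\Delta\le\kappa d$, and every such table satisfies (A2). We have $\theta_0=1/2$. The Kullback–Leibler divergence of one entry under $\mathbb P_\Delta$ from one under $\mathbb P_0$ is at most
$$
4(\theta_\Delta-\tfrac12)^2\le C_0\Delta^2/d^2,\qquad C_0=\Big(\frac{1+a}{1-a}\Big)^2.
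$$
Each adaptive evaluation reveals either a new independent entry or one already known. By the chain rule, the divergence for the internal randomness together with the first $\ell$ evaluations is at most
$$
C_0\ell\Delta^2/d^2.\tag{11}
$$

Call a table *good* for $\Delta$ if $|\log(c/Z_q)-\Delta|\le\sqrt\varepsilon/100$. Each argument below uses finitely many values of $\Delta$. By the law of large numbers, we can take $S$ so large that, for each of them, the table is good with $\mathbb P_\Delta$-probability at least $0.99$.

**Parts 1 and 2.** Let $A=\{\widehat Z\ge ce^{-\sqrt\varepsilon/4}\}$. By (10), $\mathbb P_0(A^c)\le0.02$. We also have $\mathbb P_\Delta(A)\le0.02$ in two cases.

- For $\Delta=\sqrt\varepsilon/2$, this follows again from (10).
- For $\Delta\ge5$, it follows from Markov's inequality, since $e^{-4.74}<0.01$.

Put $\ell_\Delta=d^2/(50C_0\Delta^2)$. The event $\{T\le\ell_\Delta\}\cap A^c$ is determined by the internal randomness and the first $\lfloor\ell_\Delta\rfloor$ evaluations. By (11) and Pinsker's inequality, its probabilities under $\mathbb P_\Delta$ and $\mathbb P_0$ differ by at most $0.1$. In both cases we get $\mathbb P_\Delta(T\le\ell_\Delta)\le0.14$, and so
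$$
\mathbb P_\Delta(T>\ell_\Delta,\ \text{the table is good})\ge0.85.\tag{12}
$$
Some good table therefore has $\mathbb ET\ge0.85\,\ell_\Delta$. This proves Part 2. A table that is good for $\Delta=\sqrt\varepsilon/2$ has $|\log(c/Z_q)|\le\log2$, so the same bound proves Part 1.

**Part 3.** Let
$$
t=\max\Big\{1,\ 10^4d^{-2}\sup_{5\le\Delta\le D}\Delta^2\tau(\Delta)\Big\},
$$
which we may assume to be finite. For $\Delta\in[5,D]$, set
$$
E_\Delta=\{\ell_\Delta<T\le10td^2/\Delta^2\}.
$$
By (12) and Markov's inequality on good tables, $\mathbb P_\Delta(E_\Delta)\ge3/4$. The data-processing inequality and (11) give
$$
\tfrac34\log\frac1{\mathbb P_0(E_\Delta)}\le10C_0t+\log2.
$$
Thus $\mathbb P_0(E_\Delta)\ge e^{-Ct}$.

Put $g=\sqrt{500C_0t}$, and use the values $\Delta_j=5g^j\le D$, $j\ge0$. Since $10td^2/\Delta_{j+1}^2=\ell_{\Delta_j}$, the events $E_{\Delta_j}$ are disjoint. There are at least $\log(D/5)/\log g$ of them, so
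$$
\log(D/5)\le e^{Ct}\log g.
$$
Hence $\log\log D\le Ct$. By Part 2, the maximum with $1$ in the definition of $t$ changes it by at most a constant factor. Part 3 follows. ∎
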